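\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{mydef}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{alg}{Algorithm}
\newtheorem{cor}{Corollary}

\title[Stability of interval-wise receding horizon control]{A Short Stability Proof for Receding Horizon Control with Interval-Wise Energy Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Arvelo and Martins that interval-wise receding horizon control asymptotically stabilizes a $\beta$-stabilizable system, at a cost of at most $\frac{1+\beta}{1-\beta}\sigma\|x(0)\|^2$, from any state in its ball of stabilizability. One induction on finite input sequences yields recursive feasibility and the cost bound together. As in the original, feasible online problems are taken to have minimizers, and two misprints in the algorithm are corrected. A scalar example shows that these hypotheses allow no smaller constant in general.
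\end{abstract}

\maketitle

\section{INTRODUCTION}

This note concerns systems with interval-wise total energy constraints (ITEC). Time is divided into intervals of $N$ steps, and on every second interval the energy of the input is limited, as it is for a solar-powered device at night. Arvelo and Martins \cite{AM} introduced a receding horizon control (RHC) strategy for such systems, in which the horizon advances by whole intervals. Their main theorem states that, if the system is $\beta$-stabilizable, the closed loop is asymptotically stable and its cost obeys an explicit bound. Our aim is a simpler proof of that theorem.

The classical way to analyze RHC is to prolong the previous solution and compare it with the new optimum \cite{KG}, \cite{MRRS}. Contractive terminal constraints appear in \cite{YP} and \cite{KM}. Horizons that shrink and are periodically restored were studied after \cite{AM} in \cite{KF}, \cite{LS} and \cite{WMA}, where a terminal cost makes the optimal value decrease. In \cite{NGGW}, the horizon of a contractive scheme is allowed to run out before it is restored, so the predicted contraction actually takes place. The strategy of \cite{AM} has no terminal cost, and it moves each terminal constraint before the system gets there.

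The only proof of the theorem that we know is the original one. It builds a family of infinite control sequences $v_q$ and augmented costs $\Gamma_q$, splits $\Gamma_q$ into five terms to show that it is nonincreasing, and transfers the resulting bound to the closed loop by a limit in $q$. (The last stage uses $\|a+b\|^2\le\|a\|^2+\|b\|^2$ in \cite[(20)]{AM}, which is not valid for general vectors.) We dispense with all three stages by treating the cost bound as one more constraint on a finite input sequence that starts at time zero. Prolonging the sequence preserves the constraints, and so does optimizing it. The induction that shows the algorithm can always continue, a point left implicit in \cite{AM}, then proves the whole theorem. No value function or principle of optimality is needed.

The ingredients are not new. Joining past inputs to the current prediction and charging each new interval a term of a geometric series are both done in \cite{AM}. Carrying along a feasible trajectory that agrees with the past is the device behind the fortified rollout algorithm of \cite{BTW} and \cite[Section 3]{B}, for problems with a fixed final time. Our contribution is the reduction of the proof to one invariant, together with an example on tightness. The proof uses no cited result.

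Section \ref{secprob} fixes the model and section \ref{secbeta} recalls the stabilizability hypothesis. Section \ref{secvhc} contains the algorithm, the theorem and its entire proof. Section \ref{secex} gives the example, and section \ref{seccon} concludes. The appendix matches our notation for the algorithm with that of \cite{AM}.

\section{PROBLEM STATEMENT}\label{secprob}

Consider the system
\begin{equation}\label{dyn}
x(k+1)=\phi(x(k),u(k)),
\end{equation}
where $\phi:\mathbb{R}^n\times\mathbb{R}^m\to\mathbb{R}^n$ and $\phi(0,0)=0$. Fix an integer $N\ge1$, a set $\mathcal{U}\subseteq\mathbb{R}^m$ and a number $C\ge0$, and write $I_q=\{qN,\dots,(q+1)N-1\}$ for $q\ge0$. The inputs must satisfy
\begin{align}
u(k)&\in\mathcal{U}\quad\text{for all }k,\label{input}\\
\sum_{k\in I_q}\|u(k)\|^2&\le C\quad\text{for all odd }q.\label{itec}
\end{align}
The sum in (\ref{itec}) is the \emph{energy} spent on $I_q$. The \emph{cost} of the inputs $u(a),\dots,u(b-1)$, applied from $x(a)$, is
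\[
\sum_{j=a+1}^{b}\big(\|x(j)\|^2+\|u(j-1)\|^2\big).
\]
Costs are nonnegative, and they add when sequences are concatenated.

\section{$\beta$-STABILIZABILITY}\label{secbeta}

The hypothesis says that in $N$ steps the state can be shrunk when energy is unrestricted, and kept from growing when it is limited. It is \cite[Definition 1]{AM}, with names given to the two kinds of input sequence.

\begin{mydef}\label{defbeta}
Let $0\le\beta<1$, and let $B_N$ be an open ball centered at the origin. The system is \emph{$\beta$-stabilizable} in $B_N$, with constant $\sigma>0$, if from every $x\in B_N$ there are two sequences in $\mathcal{U}^N$, each of cost at most $\sigma\|x\|^2$:
\begin{itemize}
\item a \emph{contracting segment}, whose final state has squared norm at most $\beta\|x\|^2$;
\item a \emph{holding segment}, whose final state has squared norm at most $\|x\|^2$ and whose energy is at most $C$.
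\end{itemize}
\end{mydef}

\section{INTERVAL-WISE HORIZON CONTROL}\label{secvhc}

The interval-wise receding horizon controller (IRHC) optimizes over the rest of the current interval and all of the next one. With the convention $\beta^0=1$, put
\[
q(k)=\lfloor k/N\rfloor+2,\qquad r_q=\beta^{\lceil q/2\rceil}\|x(0)\|^2 .
\]
Thus $r_{q+1}=\beta r_q$ for even $q$, and $r_{q+1}=r_q$ for odd $q$.

\begin{alg}\label{algo}
At time $k=0,1,2,\dots$, let $q=q(k)$. Let $I$ be whichever of $I_{q-2}$ and $I_{q-1}$ has odd index, and let $\gamma$ be the energy spent on $I$ before time $k$. Solve
\begin{equation}\tag{$P_k$}
\begin{array}{ll}
\mathrm{minimize}&\displaystyle\sum_{j=k+1}^{qN}\big(\|x(j)\|^2+\|u(j-1)\|^2\big)\\[3ex]
\mathrm{subject~to}&(\ref{dyn}),\ (\ref{input}),\quad
\displaystyle\sum_{j\in I,\ j\ge k}\|u(j)\|^2\le C-\gamma,\quad \|x(qN)\|^2\le r_q
\end{array}
\end{equation}
over $u(k),\dots,u(qN-1)$, and apply the first input of any minimizer.
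\end{alg}

This is \cite[Algorithm 1]{AM}, with its counters evaluated and two misprints corrected (see the appendix). Like the original, it presupposes that a feasible problem $(P_k)$ has a minimizer. That is automatic if $\phi$ is continuous and $\mathcal{U}$ is closed, since the feasible set is then closed and the cost is continuous and coercive. Feasibility itself is part of the conclusion of the theorem, which contains \cite[Theorem 1]{AM}.

\begin{thm}\label{thm}
Let the system be $\beta$-stabilizable in $B_N$ with constant $\sigma$, and let $(P_k)$ have a minimizer whenever it is feasible. For every $x(0)\in B_N$, Algorithm \ref{algo} is feasible at all times, its inputs satisfy (\ref{input}) and (\ref{itec}), and
\begin{equation}\label{bound}
\sum_{j=1}^{\infty}\big(\|x(j)\|^2+\|u(j-1)\|^2\big)\le\frac{1+\beta}{1-\beta}\,\sigma\|x(0)\|^2 .
\end{equation}
The closed loop, started at time $0$, is asymptotically stable: $x(k)\to0$ as $k\to\infty$, and $\sup_k\|x(k)\|\to0$ as $x(0)\to0$.
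\end{thm}

The proof uses one auxiliary notion.

\begin{mydef}\label{defplan}
A \emph{$q$-plan} is a sequence $u(0),\dots,u(qN-1)$ that satisfies (\ref{input}) and (\ref{itec}) on $I_0,\dots,I_{q-1}$, steers $x(0)$ to a state of squared norm at most $r_q$, and costs at most $\sigma(r_0+\dots+r_{q-1})$. In particular, the empty sequence is a $0$-plan.
\end{mydef}

\begin{proof}[Proof of Theorem \ref{thm}]
\emph{Every $q$-plan extends to a $(q+1)$-plan.} Its final state lies in $B_N$, because $r_q\le\|x(0)\|^2$. Append a contracting segment if $q$ is even, and a holding segment if $q$ is odd. In either case the constraints on $I_q$ are met, the new final state has squared norm at most $r_{q+1}$, and the cost grows by at most $\sigma r_q$.

\emph{The inputs applied before time $k$ are the beginning of a $q(k)$-plan.} For $k=0$, extend the empty plan twice. If the claim holds at time $k$, the remainder of the plan is feasible for $(P_k)$. Replace this remainder by the minimizer that the algorithm selects. The constraints of $(P_k)$ preserve (\ref{input}), (\ref{itec}) and the terminal bound, and the cost does not increase. We therefore still have a $q(k)$-plan, and it begins with the inputs applied before time $k+1$. Extending it once if $q(k+1)=q(k)+1$ completes the induction.

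So the algorithm never stops or violates a constraint, and each partial sum in (\ref{bound}) is at most the cost of a plan, hence at most
\[
\sigma\sum_{q=0}^\infty r_q=(1+2\beta+2\beta^2+\cdots)\,\sigma\|x(0)\|^2=\frac{1+\beta}{1-\beta}\,\sigma\|x(0)\|^2 .
\]
This is (\ref{bound}). The terms of that series tend to zero and are each bounded by its right side, which gives the two assertions of asymptotic stability.
\end{proof}

The same argument gives \cite[Corollary 1]{AM}, on systems without ITEC.

\begin{cor}
Suppose that every $x\in B_N$ has a contracting segment. Run Algorithm \ref{algo} without the energy constraint and with $r_q=\beta^q\|x(0)\|^2$, and assume that its feasible problems have minimizers. Then for every $x(0)\in B_N$ it is feasible at all times and has total cost at most $\frac{\sigma}{1-\beta}\|x(0)\|^2$, and the closed loop is asymptotically stable in the same sense.
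\end{cor}

\begin{proof}
Omit (\ref{itec}) from Definition \ref{defplan} and always append a contracting segment. Now $\sum_q r_q=\|x(0)\|^2/(1-\beta)$.
\end{proof}

Minimality was used only to compare the selected sequence with the remainder of the current plan. The conclusions therefore persist, whether or not minimizers exist, for a controller that stores and extends the plan and selects any feasible sequence no costlier than that remainder. This is the principle of suboptimal RHC in \cite{SMR}.

\section{EXAMPLE}\label{secex}

The tightness of (\ref{bound}) is not examined in \cite{AM}. We show that, whatever $\beta$ and $C$ are, Theorem \ref{thm} becomes false if $\frac{1+\beta}{1-\beta}$ is replaced by a smaller number. Take $N=1$, $\mathcal{U}=\mathbb{R}$ and the continuous scalar dynamics
\[
\phi(x,u)=\sqrt{\max\{x^2-u^2,\ \beta x^2\}} .
\]
The input $u=\sqrt{1-\beta}\,x$ is a contracting segment and $u=0$ is a holding segment. Both cost $x^2$, so the hypotheses hold in every ball with $\sigma=1$.

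Consider any inputs that satisfy (\ref{itec}). We have $x(k+1)^2\ge\beta x(k)^2$ for even $k$ and $x(k+1)^2\ge x(k)^2-C$ for odd $k$. By induction, $x(k)^2\ge\beta^{\lceil k/2\rceil}x(0)^2-kC$. Since $x(k+1)^2+u(k)^2\ge x(k)^2$, the first $K$ steps cost at least
\[
x(0)^2\sum_{k=0}^{K-1}\beta^{\lceil k/2\rceil}-K^2C .
\]
After division by $x(0)^2$, this comes arbitrarily close to $\frac{1+\beta}{1-\beta}$ when first $K$ and then $x(0)$ are chosen large.

\section{CONCLUSION}\label{seccon}

For a $\beta$-stabilizable system started in $B_N$, the inputs applied by the IRHC always begin a finite sequence that meets the constraints and stays within a fixed cost budget. This one fact gives feasibility, asymptotic stability and the cost bound of Arvelo and Martins. The example shows that a better constant would require further hypotheses.

\appendix
\section{The algorithm in its original notation}

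Algorithm 1 of \cite{AM} keeps counters $(h,i,p,f,\gamma)$, initially $(2N,0,N,0,0)$. At time $k$ it minimizes the cost up to time $k+h$. The squared norm of the terminal state is bounded by $\beta^{i+1}\|x(0)\|^2$, and the energy at times $\max\{p,k\},\dots,p+N-1$ is bounded by $C-\gamma$. After each step $h$ drops by one. When it reaches $N$, it is reset to $2N$ and $\gamma$ is cleared. After step $p-1$, the counter $i$ grows by one and $f$ becomes $1$. After step $p+N-1$, the counter $p$ grows by $2N$ and $f$ becomes $0$. By induction on $s\ge0$, the values at time $k$ are as follows.
\[
\begin{array}{c|cccc}
 & k+h & i+1 & p & f\\ \hline
k\in I_{2s} & (2s+2)N & s+1 & (2s+1)N & 0\\
k\in I_{2s+1} & (2s+3)N & s+2 & (2s+1)N & 1
\end{array}
\]
Hence $k+h=q(k)N$, $i+1=\lceil q(k)/2\rceil$ and $\{p,\dots,p+N-1\}=I$, as in $(P_k)$.

The first misprint is the undefined symbol $h_c$ in the terminal constraint, which we read as $h$. The second is in step 3 of the listing, which adds the energy of the applied input to $\gamma$ when $f=0$. The explanation attached to that step, and the discussion in \cite[Section 2]{AM}, call for this update while the ITEC is active. By the table, that means $f=1$, and $\gamma$ is then the quantity in Algorithm \ref{algo}.

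The second correction is necessary. Take $\phi(x,u)=x+u$, $\mathcal{U}=\mathbb{R}$, $N=2$, $C=1$ and $x(0)=10$. The segments $(-x,0)$ and $(0,0)$ satisfy Definition \ref{defbeta} in every ball, with $\sigma=2$ and any $\beta$. The sequence $(-10,0,0,0)$ is feasible for $(P_0)$ and costs $100$. A sequence with $|u(0)|\le1$ costs at least
\[
x(1)^2+(x(1)+u(1))^2+u(1)^2\ge\tfrac32x(1)^2\ge\tfrac32\cdot81>100 .
\]
So the applied input has $u(0)^2>C$. The test $f=0$ would then make $C-\gamma$ negative at time $1$, and the next problem would be infeasible.

\end{document}
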